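# Constrained Simulated Annealing with Scaled Steps: A Bessel Law for the Multiplier and Doubly Logarithmic Cooling

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask what the Lagrange multiplier of *constrained simulated annealing* (CSA) does on a continuous problem when it has no upper bound. We treat one smooth, regular equality constraint with a compact connected feasible set. The multiplier $\lambda$ takes unit steps. The variables take isotropic steps of radius proportional to $T/\lambda$, the scale that keeps the acceptance ratio away from 0 and 1. At fixed temperature $T$, the rescaled multiplier converges to the modulus of a planar Brownian motion, whatever the objective, the constraint and the temperature. Together with the current point, it converges to a diffusion on a cone over the feasible set. We then cool geometrically, making $\exp\exp(c/T)$ trials at temperature $T$. The points at the ends of the stages converge in probability to the constrained global minima if $c>d^*/2$, where $d^*$ is the critical depth of ordinary annealing on the feasible set. If there is a nondegenerate nonglobal constrained local minimum, convergence fails for small $c$, so the second exponential is necessary. No smaller multiple of $d^*$ works for all problems and all lower bounds on the multiplier.

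## 1 Problem Definition

We consider the *continuous equality-constrained minimization problem*

$$\begin{aligned}&\mathit{minimize}_x\quad f(x)\\&\mathit{subject\ to}\quad h(x)=0;\qquad x\in X=\{x\in\mathbb R^n:|h(x)|\le1\},\end{aligned}\tag{1}$$

where $n\ge2$ and $f,h$ are real-valued $C^\infty$ functions. We assume throughout that $X$ is compact, that $\nabla h\ne0$ on $X$, and that the feasible set $F=\{h=0\}$ is nonempty and connected. Following the gradient lines of $h$ gives a smooth projection $\Pi$ from a neighborhood of $X$ onto $F$. We write $\nabla_F$ and $\mathrm{div}_F$ for the surface operators, $dS$ for surface measure, and $X_{opt}$ for the set of minimizers of $f$ on $F$.

**Definition 1.** *A procedure that runs in stages, each at one temperature, has* asymptotic convergence *if, from every starting point, the distance from $X_{opt}$ to the last point of stage $k$ tends to zero in probability.*

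**Definition 2.** *Let $M(y,y')$ be the infimum, over paths in $F$ from $y$ to $y'$, of the maximum of $f$ on the path. The* critical depth *is*
$$d^*=\sup_{y,y'\in F}\,[M(y,y')-f(y)-f(y')]+\min_Ff.$$

**Definition 3.** *A* simple well *of depth $d>0$ with bottom $y_0\notin X_{opt}$ is a component $W$ of $\{y\in F:f(y)<f(y_0)+d\}$ whose only critical point of $f|_F$ is $y_0$.*

Every nondegenerate nonglobal local minimum of $f|_F$ is the bottom of a simple well.

Wah and Wang [14] introduced CSA, which makes Metropolis descents in $x$ and Metropolis ascents in $\lambda$ on the Lagrangian

$$L(x,\lambda)=f(x)+\lambda|h(x)|.\tag{2}$$

In a discrete space, the multiplier rests whenever the constraint is satisfied. In a continuous space, an equality is almost never satisfied exactly, so the multiplier never rests. What is its long-run law, and what does this law cost the search?

The paper has six sections. Section 2 reviews related results, and Section 3 specifies the algorithm. Section 4 finds the law of the multiplier. Section 5 derives the number of trials needed per temperature, and Section 6 concludes.

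## 2 Previous Work

Annealing methods for (1) differ in whether the penalty is prescribed or is driven by the search.

### 2.1 Penalty Formulations

A fixed penalty reduces (1) to ordinary annealing. With global proposals, any schedule tending to zero then suffices [1]. With local proposals, the classical time scale is $\exp(\text{critical depth}/T)$, which corresponds to logarithmic cooling [7, 8]. We use the following result of Holley, Kusuoka and Stroock [8].

**Theorem 1.** *On the compact connected manifold $F$, the spectral gap $\gamma_T$ of the form $\int|\nabla_F\varphi|^2e^{-f/T}dS$ in $L^2(e^{-f/T}dS)$ satisfies $T\log\gamma_T\to-d^*$ as $T\to0$.*

Prescribed divergent penalties on finite spaces are treated in [11]. Beskos et al. [2] showed that Metropolis steps matched to the width of a thin ridge produce a diffusion along the ridge. Our operator $\mathcal A_T$ below is a limit of that kind, but here the width is random and coupled to the search. Doubly logarithmic temperatures appear in the work of Gelfand and Mitter [4], where step variances of order about $1/t$ are prescribed.

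### 2.2 Lagrangian Formulations

The convergence analyses of CSA in [13, 14] concern finite spaces and bounded multipliers, and we do not use them. Continuous problems are studied experimentally in [14].

Bessel limits for walks with drift of order $1/\lambda$ go back to Lamperti [9], and Georgiou and Wade [5] treat such walks with a finite internal state. The $\log^2t$ clock that appears below is the one behind Spitzer's winding law [12]. Our contribution is to show that CSA generates exactly the planar Bessel drift, and to derive the resulting cooling law.

## 3 CSA with Scaled Steps

Figure 1 shows the procedure. Its parameters are $T_0,\kappa>0$, $\alpha\in(0,1)$, $p\in(0,\frac12)$ and an integer $\lambda_{\min}\ge1$. The multiplier space is $\Lambda=\{\lambda_{\min},\lambda_{\min}+1,\dots\}$.

```
1. procedure CSA
2.    choose (x, λ) in X × Λ with h(x) ≠ 0;
3.    for k = 0, 1, 2, ... do
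4.       set T = T_k = α^k T_0 and repeat N_k times:
5.          with probability 1−2p, propose x' = x + (T/λ)ζ;
6.          otherwise propose λ' = λ+1 or λ−1, equally likely;
7.          accept or reject the proposal;
8.    end_for
9. end_procedure
```

**Fig. 1.** CSA with scaled steps and no upper bound on the multiplier.

Line 5 draws $\zeta$ uniformly from the ball of radius $\kappa$. The implementation in [14] adapts its step sizes to hold the acceptance ratio in a fixed range. The factor $T/\lambda$, which is the width of the valley of $L$ around $F$, idealizes that adaptation.

Line 6 uses the multiplier neighborhood of Example 1 in [14], without its upper bound. Almost surely $h(x)\neq0$ at all times, so the rule that freezes $\lambda$ at feasible points never applies, and we omit it.

Line 7 rejects proposals outside $X\times\Lambda$. Otherwise it accepts an $x$-move with probability $e^{-(L(x',\lambda)-L(x,\lambda))^+/T}$, an increase of $\lambda$ always, and a decrease with probability $q=e^{-|h(x)|/T}$. We set $q=0$ when $\lambda=\lambda_{\min}$.

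## 4 Asymptotic Law of the Multiplier

In this section, we study the chain at a constant temperature. On $F$, define

$$\pi_T(dy)\propto\frac{e^{-f(y)/T}}{|\nabla h(y)|}\,dS,\qquad a(y)=\frac{1-2p}{2}\,E\big[\zeta_2^2\,e^{-|\nabla h(y)||\zeta_1|/2}\big],$$

$$\mathcal A_T\varphi=T^2\mathcal D\varphi-Ta\,\nabla_Ff\cdot\nabla_F\varphi,\qquad\mathcal D\varphi=|\nabla h|\,\mathrm{div}_F\Big(\frac{a\,\nabla_F\varphi}{|\nabla h|}\Big).\tag{3}$$

The function $a$ is smooth and positive. The operator $\mathcal A_T$ is reversible for the probability measure $\pi_T$, with Dirichlet form $T^2\int a|\nabla_F\varphi|^2d\pi_T$.

**Theorem 2.** *Fix $c>d^*/2$. For each large $N$, run the chain at a temperature $T(N)\in[c/\log\log N,\,T_0]$, from any state with $\lambda\le N^{1/4}$. Suppose that $T(N)\to T_\infty\ge0$ and $\pi_{T(N)}\to\pi$ weakly. Then, on every compact interval of times $t>0$, the process $(\lambda_{\lfloor Nt\rfloor}/\sqrt N,\ x_{\lfloor Nt\rfloor})$ converges in law to a diffusion on $(0,\infty)\times F$ with generator*

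$$\mathcal G=p\Big(\partial_\rho^2+\frac1\rho\partial_\rho\Big)+\frac1{\rho^2}\mathcal A_{T_\infty}.\tag{4}$$

*Its law at time $t$ is the product of the law of $\sqrt{2p}\,|B_t|$ and $\pi$, where $B$ is a planar Brownian motion started at the origin.*

In particular, for a fixed temperature and starting point,
$$P(\lambda_N>s\sqrt N)\to e^{-s^2/(4p)}\qquad(s>0).$$
Thus the chain has no stationary distribution, and the limiting law of its multiplier does not depend on the problem.

### 4.1 Averaging over the Violation

We use the coordinates

$$r=\log\lambda,\qquad y=\Pi(x),\qquad u=\lambda h(x)/T.$$

For a smooth function $\Phi(r,y)$, let $\|\Phi\|$ be the supremum of $T^j|\partial_r^i\nabla_F^j\Phi|$ for $1\le i+j\le3$. The supremum is local: it covers the values of $r$ that the trials under discussion can propose, and the points $y$ within $CT$ of the initial one. Constants $C$ and $O(\cdot)$ do not depend on $T\le T_0$, on $\lambda_{\min}$ or on the state. The *drift* of $\Phi$ is its expected change.

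Writing $\Phi_\pm$ for the values at $\lambda\pm1$, the multiplier moves contribute

$$p(\Phi_+-2\Phi+\Phi_-)+p(1-q)(\Phi-\Phi_-)\tag{5}$$

to the drift in one trial. For the $x$-moves, put $\tilde\Phi(x)=\Phi(r,\Pi(x))$, $z=\nabla h(x)\cdot\zeta$, and

$$A_0=e^{-(|u+z|-|u|)^+},\qquad A_1=-A_0\,\mathbf 1_{\{|u+z|>|u|\}}\Big(\nabla f\cdot\zeta+\tfrac T2\,\mathrm{sgn}(u+z)\,\zeta^\top\nabla^2h\,\zeta\Big).$$

Treating $u$ as a free variable, define

$$G(r,x,u)=p\big[\Phi_{rr}+(|u|-1)\Phi_r\big]+(1-2p)\,E\Big[TA_1\nabla\tilde\Phi\cdot\zeta+\tfrac{T^2}2A_0\,\zeta^\top\nabla^2\tilde\Phi\,\zeta\Big].\tag{6}$$

The density of $z$ is uniformly bounded. Hence $G$ is Lipschitz in $u$ with constant $C\|\Phi\|$, and in $(r,x/T)$ with constant $C\|\Phi\|(1+|u|)$.

**Lemma 1.** *Let $T/\lambda$ be sufficiently small.*

*(a) In every state, the $x$-moves contribute $O(\|\Phi\|\lambda^{-2})$ to the drift in one trial.*

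*(b) If $\lambda>\lambda_{\min}$ is large and $|u|\le\sqrt\lambda$, the total drift in one trial is $\lambda^{-2}G(r,x,u)+O(\|\Phi\|(1+u^2)\lambda^{-3})$.*

*Proof.* An accepted $x$-move changes $\Phi$ by

$$\frac T\lambda\nabla\tilde\Phi\cdot\zeta+\frac{T^2}{2\lambda^2}\zeta^\top\nabla^2\tilde\Phi\,\zeta+O(\|\Phi\|\lambda^{-3}).$$

Since $\nabla\tilde\Phi\perp\nabla h$, the first term has conditional mean zero given $z$. If $x'\in X$, the acceptance probability is $A=\exp(-(|u+z+e_1|-|u|+e_2)^+)$, where

$$e_1=\tfrac{T}{2\lambda}\zeta^\top\nabla^2h\,\zeta+O(\lambda^{-2}),\qquad e_2=\tfrac1\lambda\nabla f\cdot\zeta+O(\lambda^{-2}).$$

Allowing for rejection outside $X$, $A$ differs in mean by $O(1/\lambda)$ from $A_0\mathbf 1_{\{|u+z|\le\lambda/T\}}$, which depends on $\zeta$ only through $z$. This proves (a).

In (b), the boundary of $X$ is out of reach. If $z$ is farther than $C/\lambda$ from each of $0,-u,-2u$, Taylor's formula gives $A=A_0+A_1/\lambda+O(\lambda^{-2})$. The remaining event has probability $O(1/\lambda)$, and on it $A=A_0+O(1/\lambda)$. This gives the second term of (6). The first comes from expanding (5) with $q=e^{-|u|/\lambda}$. ■

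Let $\eta=1/20$, and let $\lambda_1$ be a large integer. Call a state *regular* if $\lambda\ge\lambda_1$ and $|u|\le\lambda^\eta$. A *block* consists of the $\ell=\lceil\lambda^{3\eta}\rceil$ trials that follow a regular state.

**Lemma 2.** *If a block cannot reach $\lambda_{\min}$, the drift of $\Phi$ over it is*

$$\frac{\ell}{\lambda^2}\Big[p\,\Phi_{rr}+\mathcal A_T\Phi+O(\|\Phi\|\lambda^{-\eta})\Big].\tag{7}$$

*For any block, (7) is a lower bound if $\Phi$ is nondecreasing in $r$, and an upper bound if it is nonincreasing. The implied constant does not depend on $\lambda_1$.*

*Proof.* Let $(r,y,u)$ be the initial state. During the block, $|u_j|\le C\ell$, $|r_j-r|\le C\ell/\lambda$ and $|x_j-y|\le CT\ell/\lambda$.

Let $u_j^\circ$ be the Metropolis chain for the density $\frac12e^{-|u|}$, started at $u$, that proposes the step $\nabla h(y)\cdot\zeta$ with probability $1-2p$. Drive both chains with the same random inputs. While their decisions on $x$-moves agree, $|u_j-u_j^\circ|$ grows by $O(\ell/\lambda)$ per trial. So they disagree during the block with probability $O(\ell^3/\lambda)$, and $E|u_j-u^\circ_j|\le C\ell^4/\lambda$. By Lemma 1(b) and the Lipschitz bounds, the drift is

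$$\lambda^{-2}\sum_{j<\ell}\big[E\,G(r,y,u_j^\circ)+O(\|\Phi\|\ell^4/\lambda)\big].\tag{8}$$

We use the drift function $e^{|u|/2}$, as in [10]. If $|u|\ge s>0$, a Metropolis proposal of $\pm s$ multiplies this function, on average, by

$$1-\tfrac12(1-e^{-s/2})^2<1.\tag{9}$$

On each bounded interval, a fixed power of the kernel of $u^\circ$ has a minorization that is uniform in $y$. Let $\bar G=\frac12\int G(r,y,v)e^{-|v|}dv$. Harris' theorem [6] then gives
$$|E\,G(r,y,u^\circ_j)-\bar G|\le C\|\Phi\|e^{|u|/2-j/C}.$$
For $j\le C|u|$, use instead the trivial bound $C\|\Phi\|(1+|u|)$. These errors sum to at most $C\|\Phi\|(1+u^2)\le C\|\Phi\|\ell\lambda^{-\eta}$. Since also $\ell^4/\lambda\le C\lambda^{-\eta}$, (8) equals $\ell\lambda^{-2}[\bar G+O(\|\Phi\|\lambda^{-\eta})]$.

It remains to compute $\bar G$. The mean of $|u|$ under $\frac12e^{-|u|}$ is exactly 1, so the first term of (6) averages to $p\Phi_{rr}$. To identify the second, note that for fixed $\lambda$ the $x$-moves are reversible for the law proportional to $e^{-L/T}dx$ on $X$. Under this law, the one-trial increments of smooth functions $\varphi,\psi$ of $y$ satisfy

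$$E[\psi\,\Delta\varphi]=-\tfrac12E[\Delta\psi\,\Delta\varphi].$$

Multiply by $\lambda^2$ and let $\lambda\to\infty$. By the coarea formula, the law of $(x,u)$ tends to $\pi_T\otimes\frac12e^{-|u|}du$. By Lemma 1, the left side tends to the $\pi_T$-integral of $\psi$ times the averaged second term. Since $\frac12\int A_0e^{-|u|}du=e^{-|z|/2}$, the right side tends to
$$-T^2\int a\,\nabla_F\psi\cdot\nabla_F\varphi\,d\pi_T=\int\psi\,\mathcal A_T\varphi\,d\pi_T.$$
As $\psi$ is arbitrary, $\bar G=p\Phi_{rr}+\mathcal A_T\Phi$.

Finally, setting $q=0$ at $\lambda_{\min}$ only adds to (5) a term with the sign of $\Phi_r$, and does not affect the coupling. ■

### 4.2 Proof of Theorem 2

Fix $\varepsilon>0$ and $b\in(d^*/(2c),1)$. Put $R=\log(\varepsilon\sqrt N)$ and $D=R^b$, and note that $1/T=O(\log R)$. By (5), $\lambda^2$ has drift at least $2p$. Hence the first time $\tau$ at which $r\ge R$ satisfies $E\tau\le C\varepsilon^2N$.

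*Step 1: the state becomes regular.* Start when $r$ first reaches $R-2D$. Run until $|u|\le R$ or $r$ leaves $(R-3D,R-D)$. While $|u|>R$, an $x$-move changes $|u|$ on average by at most
$$-\tfrac12E[|z|(1-e^{-|z|})]+O(1/\lambda),$$
because rejection outside $X$ only removes increases. So $|h|$ has drift at most $-T/(C\lambda)$. Since $|h|\le1$, we get $E\sum1/\lambda_j\le C/T$ over this period. A trial changes $r$ by at most $2/\lambda$, so $r$ leaves the interval with probability at most $C/(TD)\to0$.

*Step 2: it stays regular.* While $r\ge R/2$ and $|u|\le R^2$, a multiplier move multiplies $e^{|u|/2}$ by $1+o(1)$. By (9), the drift of $e^{|u|/2}$ is then at most $C$. Starting from $|u|\le R$, the probability that $|u|$ exceeds $R^2$ within $N^2$ trials, and before $r<R/2$, is at most
$$(e^{R/2}+CN^2)e^{-R^2/2}\to0.$$
Outside this event, all these states are regular and have $|x-y|=o(1)$.

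*Step 3: the projected point reaches equilibrium.* After Step 1, run block by block. Stop at the first block boundary $\tau'$ at which $\lambda\ge e^R-N^{1/4}$, or $r\le2R/3$, or the state is not regular. If Step 1 fails, stop at once. Blocks are shorter than $N^{1/4}$, so $r<R$ throughout and $\tau'\le\tau$.

Lemma 2 with $\Phi=r^2$ gives $E\sum\ell/\lambda^2\le CR^2$, summed over these blocks. Consequently, for any $\Phi$ with $\|\Phi\|\le R^{C}$, the error terms in (7) have total expectation $o(1)$. Taking $\Phi=r$ and applying Markov's inequality to $R-r$ shows that we stop at $r\le2R/3$ with probability $O(D/R)$. With Step 2, it follows that we stop at the upper level with probability tending to one.

Fix $\varphi\in C^\infty(F)$, and for $r\le R$ put

$$\Phi(r,\cdot)=\exp\big(-(R-r)\sqrt{-\mathcal A_T/p}\,\big)\varphi.$$

Then $p\Phi_{rr}+\mathcal A_T\Phi=0$. Also $|\Phi|\le\max|\varphi|$, because this semigroup is subordinate to a Markov semigroup. By (3), elliptic regularity for $\mathcal D$ and Sobolev embedding, there is a fixed integer $j$ with

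$$\|\psi\|_{C^3(F)}\le Ce^{C/T}\,\|(1-\mathcal A_T)^j\psi\|_{L^2(\pi_T)}\quad\text{for all smooth }\psi.\tag{10}$$

Indeed, the elliptic estimates cost a power of $1/T$, and the density of $\pi_T$ is at least $e^{-C/T}/C$. Applying (10) and the spectral theorem to $\partial_r^i\Phi$, $i\le3$, gives $\|\Phi\|\le R^C$.

The weights $a$ and $|\nabla h|$ are bounded above and below, so the gap of $\mathcal A_T$ is at least $T^2\gamma_T/C$. For $r\le R-D$, (10) therefore gives

$$\max_F|\Phi(r,\cdot)-\pi_T(\varphi)|\le R^C\exp\big(-DT\sqrt{\gamma_T}/C\big).$$

By Theorem 1, $DT\sqrt{\gamma_T}\ge R^{\,b-d^*/(2c)-o(1)}$, so the right side tends to zero. At the upper level, $\Phi=\varphi+o(1)$. Optional stopping now yields $E\varphi(y_{\tau'})\to\pi(\varphi)$.

*Step 4: the diffusion limit.* After $\tau'$, put $\rho=\lambda/\sqrt N$ and divide time by $N$. By Step 2 and Lemma 2, a smooth function $\Psi(\rho,y)$ has drift $(\ell/N)(\mathcal G\Psi+o(1))$ per block, uniformly for $\rho$ in a compact subset of $(0,\infty)$. The duration of a block and the displacement within it tend to zero.

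The martingale problem for $\mathcal G$ is well posed. Its solution is $\rho_t=\sqrt{2p}\,|B_t|$ and $y_t=Y(\int_0^t\rho_s^{-2}ds)$, where $B$ starts away from the origin and never hits it, and $Y$ is an independent $\mathcal A_{T_\infty}$-diffusion. By the martingale-problem convergence theorem [3, Section 4.8], the process after $\tau'$ converges to this solution with $\rho_0=\varepsilon$ and $y_0\sim\pi$.

The measure $\pi$ is invariant for $Y$, trivially so if $T_\infty=0$. Hence $y_t$ has law $\pi$ and is independent of $\rho_t$. Now let $\varepsilon\to0$. The time shift disappears, since $E\tau'/N\le C\varepsilon^2$ and the limiting paths are continuous. ■

## 5 Asymptotic Convergence of CSA

By (4), the search moves along $F$ on the clock $\sum_t\lambda_t^{-2}$. For a planar Bessel process, this clock has order $\log^2N$ after $N$ trials. Equating it with $e^{d^*/T}$ suggests the schedule

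$$N_k=\lceil\exp\exp(c/T_k)\rceil,\tag{11}$$

with critical value $c=d^*/2$. The next two theorems make this precise.

**Theorem 3.** *For every $\lambda_{\min}$, CSA with schedule (11) has asymptotic convergence if $c>d^*/2$.*

*Proof.* Since $\log N_{k-1}\sim(\log N_k)^\alpha$, the multiplier at the start of stage $k$ is at most $N_k^{1/4}$ for large $k$. Apply Theorem 2 with $N=N_k$, $T_\infty=0$ and $t=1$, along any subsequence on which $\pi_{T_k}$ converges. Every such limit is supported on $X_{opt}$. ■

**Theorem 4.** *Suppose there is a simple well of depth $d$, and let $N_k$ be at most the value in (11), with $c>0$. In each of the following cases, CSA started near the bottom of the well stays bounded away from $X_{opt}$ forever with positive probability:*

*(a) $c<c_0$, where $c_0>0$ does not depend on $\lambda_{\min}$;*

*(b) $c<d/2$, and $\lambda_{\min}$ is sufficiently large in terms of $c$.*

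Part (a) covers $N_k=\lceil e^{K/T_k}\rceil$ for every $K$, the staged form of logarithmic cooling, since the proof uses the bound on $N_k$ only for large $k$.

**Example 1.** Take a quadratic objective and a quadratic constraint in the plane:

$$f(x)=-x_1^2-x_1,\qquad h(x)=2(x_1^2+x_2^2-1).$$

On the unit circle, $f$ has its global minimum $-2$ at $(1,0)$, a local minimum $0$ at $(-1,0)$, and maximum $1/4$. So there is a simple well of depth $d=d^*=1/4$. Schedule (11) converges for every $\lambda_{\min}$ if $c>1/8$, and fails for all large $\lambda_{\min}$ if $c<1/8$. Hence the factor $1/2$ in Theorem 3 cannot be lowered. ■

### 5.1 The Clock and a Compensating Weight

Theorem 4 requires control of all states, regular or not. Divide a stage into *steps*. A step is a block if it starts from a regular state, and a single trial ($\ell=1$) otherwise. For the analysis, complete the last step of the stage at the same temperature. Put $\Delta H=\ell/\lambda^2$, and let $H$ be the sum of $\Delta H$ over the stage.

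In a single-trial step with $\lambda\ge\lambda_1$, we have $1-q\ge\lambda^{\eta-1}/2$. If $\psi(r)$ has $\psi_r\ge m>0$ locally, (5) then gives

$$\lambda^2\,\mathrm{drift}(\psi)\ge\tfrac p2m\lambda^\eta-C\|\psi\|.\tag{12}$$

For $\lambda<\lambda_1$, (5) shows that any function of $\lambda$ that is increasing and strictly convex on $[0,\lambda_1]$ has drift bounded below by a positive constant.

**Lemma 3.** *If $\lambda_1$ is large, a stage of $N$ trials started at multiplier $\lambda$ has $EH\le C'\log^2(1+2\lambda+2N)$, where $C'$ depends on $\lambda_1$.*

*Proof.* Let $\psi=\log^2(1+\lambda/\lambda_1)$, which is increasing and strictly convex in $\lambda$ on $[0,\lambda_1]$. For $\lambda\ge\lambda_1$ we have $\psi_{rr}\ge1/2$, $\psi_r\ge1/C$ and $\|\psi\|\le Cr$. By (7) and (12), every step has drift at least $\Delta H/C'$. Sum over the steps, noting that the multiplier stays below $2(\lambda+N)$. ■

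The next lemma uses the upward drift of the multiplier to pay for steps in which averaging is unavailable.

**Lemma 4.** *Fix $C_1>0$ and $\varepsilon\in(0,1)$. If $\lambda_1$ is large, there is a bounded, positive, decreasing function $w(r)$, with bounded derivatives up to order three and independent of $\lambda_{\min}$, such that:*

*(i) $pw_{rr}+C_1\|w\|\lambda^{-\eta}\le\varepsilon$ for $\lambda\ge\lambda_1$;*

*(ii) $\lambda^2\,\mathrm{drift}(w)\le-C_1$ in every single-trial step.*

*If $\lambda_{\min}\ge\lambda_1$, one can choose $w$ so that also $\|w\|^2\le\varepsilon$ in every state.*

*Proof.* If $\lambda_{\min}\ge\lambda_1$, take $w=\lambda^{-\eta/2}$. For large $\lambda_1$, (i) and the last claim are immediate, and (ii) follows from (12) applied to $-w$.

In general, fix a smooth $\chi$ on $(0,\infty)$ with $\chi'>0$, $\chi(s)=s^2$ for $s\le2$, and $\chi(s)=9-s^{-\eta/2}$ for $s\ge3$. For $K>0$ and $0<\nu\le\eta/2$, define $w$ by

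$$w_r=-K\lambda^{-\nu}\chi(\lambda/\lambda_1),\qquad w(\infty)=0.$$

For $\lambda\ge\lambda_1$, both $|w_r|$ and $\|w\|$ are comparable to $K\lambda^{-\nu}$, and
$$w_{rr}\le K\lambda^{-\nu}\big(9\nu-\lambda^{-\eta/2}/C\big),$$
with constants independent of $K,\nu,\lambda_1$. So for large $\lambda_1$, the left side of (i) is at most $9K\nu$, and (12) bounds the left side of (ii) by $-K$ when $\lambda\ge\lambda_1$.

On $[0,\lambda_1]$ we have $dw/d\lambda=-K\lambda^{1-\nu}/\lambda_1^2$. Thus $-w$ is increasing and strictly convex there, and the left side of (ii) is at most $-K/C'$, with $C'$ independent of $K$ and $\nu$. Choose $K$ large, and then $\nu$ small. ■

### 5.2 Proof of Theorem 4

Let $W$ be the well, and put $g(y)=f(y)-f(y_0)$. In case (a), set $\delta=d/6$ and $\bar\theta=1/2$. In case (b), choose $\delta>0$ and $\bar\theta\in(0,1)$ with $\bar\theta(d-3\delta)>2c$. The set $Z=\{y\in W:\delta\le g\le d-\delta\}$ is compact and has no critical point. So we may fix $\varepsilon\in(0,1)$ with $(1-\bar\theta)\,a|\nabla_Ff|^2\ge4\varepsilon$ on $Z$.

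Consider

$$V(r,y)=\exp\big(\theta\,[g(y)/T+w(r)]\big),$$

where $w$ is decreasing, $0<\theta\le\bar\theta$ and $\theta\|w\|^2\le\varepsilon$. Then $\theta\|w\|\le1$ and $\|V\|\le C\theta(1+\|w\|)V$. By (3) and Lemma 2, the drift of $V$ over a block is at most $\theta V\Delta H$ times

$$-(1-\theta)\,a|\nabla_Ff|^2+C_1(T+\lambda^{-\eta})+\big[pw_{rr}+C_1\|w\|\lambda^{-\eta}\big]+p\,\theta w_r^2.\tag{13}$$

For small $T$, Lemma 1(a) and a second-order expansion of $e^{\theta\Delta w}$ bound the drift in a single-trial step by $\theta V\Delta H$ times

$$C_1+\lambda^2\,\mathrm{drift}(w).\tag{14}$$

Here $C_1$ does not depend on $\theta$, $w$ or $\lambda_1$.

Take $\lambda_1$ large enough for Lemmas 3 and 4 and for $C_1\lambda_1^{-\eta}\le\varepsilon$, and take $w$ from Lemma 4. In case (a), choose $\theta$ small enough that $\theta\|w\|^2\le\varepsilon$ everywhere, and set $c_0=\theta d/4$. In case (b), require $\lambda_{\min}\ge\lambda_1$ and take $\theta=\bar\theta$. In both cases

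$$\theta(d-3\delta)>2c.\tag{15}$$

From now on, constants may depend on these choices and on the starting multiplier. Expression (14) is nonpositive. For small $T$, (13) is nonpositive on $Z$ and at most $4\varepsilon$ elsewhere. Hence every step that starts in $W$ with $g\le d-\delta$ satisfies

$$\mathrm{drift}(V)\le Ce^{\theta\delta/T}\Delta H.\tag{16}$$

Take $k_0$ large and, for $k\ge k_0-1$, put
$$d_k=d-2\delta+\sum_{j=k_0}^k\sqrt{T_j}\le d-\delta.$$
Suppose stage $k\ge k_0$ starts with $y\in W$ and $g\le d_{k-1}$. A step moves $y$ by at most $CT_k$. So before $y$ can leave $W\cap\{g\le d_k\}$, there must be a step boundary at which $g\ge d_k-CT_k$, and there $V\ge e^{\theta d_k/T_k}/C$. Stop at the first such boundary.

Lemma 3 gives $EH\le Ce^{2c/T_k}$. By (16) and optional stopping, the probability of leaving $W\cap\{g\le d_k\}$ during stage $k$ is at most

$$Ce^{-\theta/\sqrt{T_k}}+Ce^{-[\theta(d-3\delta)-2c]/T_k}.$$

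By (15), these bounds sum over $k\ge k_0$ to less than $1/2$ when $k_0$ is large.

Finally, start with $\Pi(x)\in W$ and $g\le d-2\delta$. With positive probability, all trials before stage $k_0$ are multiplier moves, so that $x$ does not change. Given this event, with probability at least $1/2$ the projection $\Pi(x)$ stays forever in the compact set $W\cap\{g\le d-\delta\}$. The preimage of this set in $X$ is compact and disjoint from $X_{opt}$. ■

## 6 Conclusions

We have analyzed CSA with scaled steps and an unbounded multiplier on problems with one regular equality constraint.

1. In equilibrium near the feasible set, the mean penalty $\lambda|h|$ equals $T$. This gives the multiplier the drift of a planar Bessel process, independently of the problem.
2. The growing multiplier narrows the valley around the feasible set. In the presence of a simple well, the number of trials per temperature must then be doubly exponential in $1/T$. The best constant valid for all problems and all $\lambda_{\min}$ is half the classical critical depth.
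3. We have not determined the exact constant for a fixed $\lambda_{\min}$, or when the deepest well is not simple. Our results also do not cover several constraints, or the coordinatewise proposals and adaptive step-size rules implemented in [14].
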